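# The worst case of the Strong Components algorithm for pseudoprime decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**. In this paper, we determine the worst-case number of iterations of Coullard's Strong Components algorithm, which decomposes a minimizer of a submodular function on $n$ elements into pseudoprime sets. Coullard proved a bound of $O(n^8)$ and asked whether it can be improved. We show that the worst case is $\Theta(n^7)$, and that it is $\Theta(n^6)$ if a root is only ever replaced by an element that has not been a root before. The upper bounds assume that the algorithm finishes with one root before working on another. The lower bounds use a prescribed initial order, indexing, and sequence of roots, but they hold for every way of carrying out the exchange step and the Carathéodory reduction.

## 1 Introduction

The first combinatorial polynomial algorithms for minimizing a submodular function $f$ are due to Schrijver [7] and to Iwata, Fleischer, and Fujishige [6]. Schrijver's algorithm keeps a vector $x$ as a convex combination of greedy vectors. He bounded its number of iterations by $O(n^6)$, and Vygen [8] lowered this to $O(n^5)$.

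Coullard [3] used the same iteration to study the structure of minimizers. A set $A$ is *pseudoprime* if every nonempty proper subset has value at least $\max\{0,f(A)\}$. She characterized such sets by the condition that, for each $v\in A$, the vector $f(A)\chi_v$ lies in the base polyhedron of $f$ restricted to $A$. Her *Strong Components algorithm* tries to build these vectors one after another. It picks a root, moves the negative entries of $x$ onto the root, and subdivides the set when this fails. She proved a bound of $O(n^8)$ iterations, and her paper ends by asking whether this bound can be improved.

There are two reasons to hope for a large improvement. First, each root inherits the convex combination left by the previous one, so the work might be amortized. Second, the algorithm is free to choose which greedy vectors it discards, and a clever choice might help.

We show that neither helps in the worst case. Theorem 3, which adapts Vygen's argument, gives a bound of $O(n^7)$, or $O(n^6)$ when roots are not needlessly repeated, provided the roots are handled one at a time. Our main result, Theorem 16, matches both bounds for a suitable initial order, indexing, and sequence of roots, whatever the remaining choices. It has two ingredients. Theorem 13 shows that a change of root can cost $\Omega(n^5)$ iterations starting from *any* convex representation of $x$. Lemma 15 forces subdivisions that remove one element each and leave the example intact.

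The basic expensive event is as follows. An element $y$ must be moved in front of an element $c$ in every order. We arrange that a set $D$ of $m$ elements precedes $y$ in orders of total weight about $m\sigma$, and that none of these orders has weight above $2\sigma$. Both facts follow from conservation equations for $x$, so discarding orders cannot change them. Now $c$ must end up behind all of $D$ in these orders, and an iteration moves it past only one element in one order. This takes about $m^2$ iterations. We repeat the event for $m$ elements $c$, $m$ elements $y$, $m$ distance labels, $m$ roots, and $m$ subdivisions.

Reusing a dense core at increasing distances is the idea of Zadeh's bad networks for shortest augmenting paths [9]. Tight examples for preflow-push algorithms were given by Cheriyan and Maheshwari [2]. We know of no earlier lower bound specific to the Strong Components algorithm. The published bounds on function evaluations are much smaller: $\Omega(n\log n)$ for deterministic minimization [1], and $\binom n2$ for minimization over nonempty proper subsets [5]. Our bounds concern the algorithm rather than the problem, and far faster minimization methods are known [4].

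## 2 Definitions

Let $f$ be submodular on an $n$-element set $V$, with $f(\emptyset)=0$. The elements have distinct *indices*. We write $A+v$ for $A\cup\{v\}$, $x(A)$ for $\sum_{v\in A}x_v$, and $\chi_v$ for a unit vector. The *greedy vector* of a total order $\prec$ is given by
$$b^\prec_v=f(\{u:u\preceq v\})-f(\{u:u\prec v\}).$$

The algorithms keep a collection $W$ of at most $n$ orders, with positive weights summing to 1. The vector $x$ is the corresponding combination of greedy vectors, and $\Pr$ refers to these weights. The digraph $G$ has an arc $(u,v)$ if $u$ precedes $v$ in some order of $W$. We say that $u$ is *ahead of* $v$ if it precedes $v$ in every order. If $U$ is an initial segment of every order, then $x(U)=f(U)$. An element with $x_v<0$ has *excess* $-x_v$.

For $s\prec u$, the order $\prec^{s,u}$ is obtained by moving $u$ to just before $s$. By submodularity, its greedy vector $b^{s,u}$ satisfies
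$$b^{s,u}_v\le b^\prec_v\ \text{ if } s\preceq v\prec u,\qquad b^{s,u}_v= b^\prec_v\ \text{ if } v\prec s \text{ or } u\prec v. \tag{1}$$

### 2.1 The Strong Components algorithm

**Step 0.** Run Schrijver's algorithm, described below, and restrict to the minimizer $U^*$ that it returns. The *components* are the strong components of $G$. Give each a root.

**Step 1.** If some element of a component is unreachable from its root, subdivide the component into its strong components, and give a root to each part that has none. The *label* $d_v$ is the distance to $v$ from the root of its component.

**Step 2.** If some non-root has excess, go to Step 3. Otherwise, stop if every element has been a root. If not, choose an element that has not been a root of its present component, make it the root of that component, and return to Step 1.

**Step 3.** In a component where some non-root has excess, *select* such an element $t$ of largest label, and subject to that of largest index. Let $s$ have the largest index among elements with $d_s=d_t-1$ and an arc $(s,t)$. Choose an order $\prec$ in $W$, of weight $\lambda$ say, in which the *interval* $\{u:s\preceq u\preceq t\}$ is largest.

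**Step 4.** Find $\delta\ge0$ and a convex combination
$$b^\prec+\delta(\chi_t-\chi_s)=\sum_{s\prec u\preceq t}\mu_u\,b^{s,u}.$$
Transfer weight from $\prec$ to the orders $\prec^{s,u}$, in the proportions $\mu_u$, until $\prec$ has weight 0 or $x_t=0$. This *pushes the amount* $\min\{\lambda\delta,-x_t\}$ from $t$ to $s$.

**Step 5.** Discard orders of weight 0, and represent the same $x$, in any way, with positive weights on at most $|U^*|$ of the remaining orders. Return to Step 1.

An *iteration* is one pass through Steps 3–5. Schrijver's algorithm starts from a single order and repeats the same iteration on $V$. Its labels are distances from $\{v:x_v>0\}$, and only elements with finite labels are selected. It stops when none of these has excess, and $U^*$ is the set of elements from which an element with excess is reachable.

We assume that Step 3 stays with a root until no other element of its component has excess. These iterations form a *run*. The assumption matters only for the upper bounds, since in our example only one component has more than one element. We call an execution *thrifty* if Step 2 always chooses an element that has never been a root. The stopping test guarantees that there is one.

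Parts (a) and (b) of the next lemma are from [7], and (c) is from [8].

**Lemma 1** *During a run, the following hold in the component of the root.*

*(a) If $u$ precedes $v$ in some order, then $d_v\le d_u+1$. Every element of the interval has label $d_s$ or $d_t$, and $s$ has the largest index among those with label $d_s$.*

*(b) No label decreases, and an iteration creates no arc into $t$.*

*(c) Suppose $v$ is ahead of every element that has a smaller label and index at least $\nu$. Then this remains true while $d_v$ is unchanged.*

PROOF. Part (a) follows from the definitions. A new arc joins two elements of the interval and does not enter $t$, which gives (b). For (c), suppose such an element $u$ precedes $v$ in a new order. Then $s\preceq v\prec u\preceq t$. By (a), $d_s=d_u<d_v$ and $s$ has a larger index than $u$. But $s$ already preceded $v$, a contradiction. □

We often use (a) in this form: if $d_u\ge d_v+2$, then $u$ is ahead of $v$.

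### 2.2 Links and hops

A *link* $\Gamma=(X,X')$ has a *tail* $X$ and a *head* $X'$, which are disjoint nonempty sets, and a weight $w_\Gamma>0$. Put $\kappa_\Gamma(S)=1$ if $S$ meets $X$ and does not contain $X'$, and $\kappa_\Gamma(S)=0$ otherwise. Given links, *supplies* $a\in\mathbf R^V$, a set $E\subset V$, and $\eta>0$, define
$$f_0(S)=\sum_\Gamma w_\Gamma\kappa_\Gamma(S)-a(S),\qquad f(S)=f_0(S)+\eta\,[S\ne\emptyset]-\eta\,[V-E\subseteq S],$$
where brackets denote indicators. The last two summands are the *end terms*, and have weight $\eta$. Every summand has non-increasing marginal values, so $f$ is submodular.

A link is *off* in an order if its whole head precedes its whole tail. It then contributes nothing to the greedy vector. Otherwise it is *on*. It then contributes $w_\Gamma$ to the first element of its tail, which *sends* $w_\Gamma$, and $-w_\Gamma$ to the last element of its head, which *receives* $w_\Gamma$. The *flow* on the link is $w_\Gamma\Pr[\Gamma\text{ is on}]$. Averaging over $W$ gives
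$$x_v=(\text{flow sent by }v)-(\text{flow received by }v)-a_v+\text{error}. \tag{2}$$
The error has absolute value at most $\eta$. It is zero unless, in some order, $v$ is first in $V$ or last in $V-E$.

A *routing* assigns to each link a value in $[0,w_\Gamma]$, a sender in the tail, and a receiver in the head. It *realizes* the vector $\hat x$ given by (2) without the error. Summing over a set $U$ shows that $\hat x(U)\le f_0(U)$.

In an iteration, a *hop* $u\to v$ is a pair with $s\preceq v\prec u\preceq t$, $\mu_u>0$, and $b^{s,u}_v<b^\prec_v$. It *uses* each link or end term whose contribution to $v$ decreases. By inspection:

- A hop that uses a link that is off in $\prec$ goes from its tail to its head.
- A hop that uses a link that is on in $\prec$ goes from an element of the link to the sender, or stays inside the head.
- A hop $u\to v$ uses an end term only if $s$ is first in $V$ or $u$ is last in $V-E$.

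**Lemma 2** *Every hop lies on a path of hops from $t$ to $s$. If an amount $A>0$ is pushed, then there is such a path, called a* main path, *on which every hop uses a term whose weight $w$ satisfies $\lambda w\ge A/(n^2N)$. Here $N$ is the number of links and end terms.*

PROOF. Give the hop $u\to v$ the value $\mu_u(b^\prec_v-b^{s,u}_v)$. All greedy vectors have the same coordinate sum. So (1) and the equation in Step 4 say that these values form an acyclic flow of value $\delta$ from $t$ to $s$. This flow decomposes into at most $n^2$ paths, one of which has value at least $\delta/n^2$. A term lowers a coordinate by at most its weight, and $A\le\lambda\delta$. □

When we speak of the terms used by a main path, we mean those given by Lemma 2. If such a link is on in $\prec$, then $\lambda w$ is at most its flow.

## 3 Upper Bounds

**Theorem 3** *A run has $O(n^5)$ iterations. With the roots handled one at a time, every execution has $O(n^7)$ iterations, and every thrifty execution has $O(n^6)$.*

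PROOF. We follow Vygen [8], and count three kinds of iterations in a run.

There are $O(n^2)$ iterations after which a label changes or the component shrinks.

Between two of these, the pair consisting of $d_t$ and the index of $t$ never increases lexicographically, and it decreases whenever $x_t$ becomes 0. So $x_t$ becomes 0 in $O(n^3)$ iterations.

By Lemma 1(c), for each triple $(s,t,d_t)$ at most one iteration with that triple removes the arc $(s,t)$. This gives $O(n^3)$ more iterations.

After any other iteration, $s$ and $t$ are chosen again, and $\prec$ has been replaced by orders with shorter intervals. Either the largest interval length drops, or fewer orders attain it. This happens at most $n^2$ times in a row, so a run has $O(n^5)$ iterations. Step 0 also has $O(n^5)$ iterations [8].

The components that ever occur form a laminar family, so there are fewer than $2n$ of them, and each has at most $n$ roots. In a thrifty execution, Step 2 names at most $n$ roots, and Steps 0 and 1 together name at most $n$. □

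## 4 The Example

### 4.1 Construction

Fix $m\ge2$, and let $K$ be a large integer. Until Theorem 16, the symbols $O$, $\Omega$, $o$, and $\ll$ refer to $K\to\infty$. The implied constants depend on $m$ but not on the choices of the algorithm. In this notation a run has $O(1)$ iterations, so estimates may be summed over a run. Put
$$\omega_k=K^{2(m+1-k)},\qquad \sigma_k=\omega_1^{\,k-m-1},\qquad \rho_k=\sigma_k\omega_k,\qquad \varepsilon_k=\rho_k/K,$$
$$\beta_k=\omega_1K^k,\qquad \Lambda=K\beta_m^2/\sigma_1,\qquad \ell_j=10j+11,\qquad L=\ell_m+10.$$
For $1\le k\le m$ and $1\le i<k$, we have
$$\varepsilon_i\ll\sigma_k\le\sigma_k\omega_{k+1}\ll\varepsilon_k\ll\rho_k\le1,\qquad \rho_i\ll\rho_k\ll\omega_k. \tag{3}$$

The ground set has the following parts.

- The *block* consists of *carriers* $y_1,\dots,y_m$ and a *body* $B=Q\cup C\cup D\cup Z+g$. Here $Q=\{q_1,\dots,q_m\}$, and $C$, $D$, $Z$ have $m$ elements each.
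- The *rungs* $p_0,\dots,p_L$ form a ladder that the block will climb.
- The sets $R=\{r_i\}$, $R'=\{r'_i\}$, and $E=\{e_i\}$ have $m$ elements each, and will provide the roots. There is one more element $\theta$, and we write $T=E+p_0+\theta$.
- The *holders* $h_1,h_2,\dots$ will release their excess one at a time.

The holders are listed below in order, with their *injection links*.

1. There are $L$ holders with no injection links.
2. For $k=1,\dots,m$, there are two holders with one link each to $y_k$. The first has weight $\Lambda-2\beta_k$ and the second has weight $\beta_k$.
3. For $j=1,\dots,m$, there is a *firing holder* followed by a *loading holder*. The firing holder has a link of weight $\beta_k+\omega_k+\varepsilon_k$ to each $y_k$. The loading holder has a link of weight $\Lambda^3$ to $g$, and a link of weight $\Lambda-\beta_k-\omega_k-\varepsilon_k$ to each $y_k$. For $j=m$, the summand $-\beta_k$ is omitted.

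The supply $a_h$ of a holder is 1 plus the weight of its injection links. Let $M=\sum_h a_h$, so that $M\ge\Lambda^3$, and let $\eta=M^{-2}$. The other links are as follows.

| link | weight | name |
|---|---|---|
| $(z,y_k)$, for $z\in Z$ | $\rho_k$ | feed link |
| $(Z+q_k,\,y_k)$ | $\omega_k$ | feed link |
| $(Z,D)$ | $\Lambda^3$ | |
| $(v,c)$, for $v\in D$ and $c\in C+g$ | $1$ | |
| $(y_k,p_{\ell_j})$, for $0\le j\le m$ | $\Lambda$ | outlet $j$ of $y_k$ |
| $(B,p_{\ell_j})$, for $1\le j\le m$ | $\Lambda^3$ | exit $j$ |
| $(p_{i-1},p_i)$ | $M^5$ for $i=1$; $M^2\Lambda^3$ for even $i$; $M\Lambda^2$ for odd $i>1$ | ladder link |
| $(p_1,R)$ | $2M$ | |
| $(p_0,\theta)$ | $M^2$ | |
| $(\theta,e)$, for $e\in E$ | $\eta$ | |
| $(h,R)$, for each holder $h$ | $1/K$ | pin |
| $(h,p_L)$, for each holder $h$ | $1$ | overflow link |
| $(h,R')$, for each holder $h$ | $M^4$ | return link |

The remaining nonzero supplies are
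$$a_z=\sum_{k=1}^m\rho_k\ \ (z\in Z),\qquad a_{q_k}=\omega_k,\qquad a_{y_k}=-(\omega_k+m\rho_k),\qquad a_{p_0}=2M=-a_{p_L}.$$
This defines $f$ on $n=32m+45$ elements, with $f(V)=-M$. The indices decrease along the list
$$y_1,\dots,y_m,\ q_1,\dots,q_m,\ C,\ g,\ D,\ Z,\ p_L,\dots,p_0,\ R,\ R',\ E,\ h_1,h_2,\dots,\ \theta.$$

The different scales serve one main purpose. A heavy link with moderate flow is on only in orders of tiny weight. An iteration that cancels flow on it can therefore move almost nothing through a much lighter link.

### 4.2 Basic properties

Call a state *regular* if $x\le0$ and, for some $F\subseteq E$, the components are $V-F$ and the singletons of $F$, with $V-F$ ahead of $F$. Then $x_e=-\eta$ for $e\in F$.

**Lemma 4** *(a) If $U\neq\emptyset$ omits an element of $R\cup R'+\theta$, then $f(U)>0$.*

*(b) Let $F\subseteq E$. Suppose that $V-F$ is ahead of $F$, that $x$ vanishes on $E-F$, and that a routing realizes $x$. Then $V-F$ is strongly connected in $G$.*

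PROOF. The *base routing* fills the feed links, with $q_k$ as the sender on $(Z+q_k,y_k)$, and puts $2M$ on every ladder link. It realizes $x^*=-\sum_h a_h\chi_h$. Adding flow on the return links realizes $-M\chi_v$ for any $v\in R'$.

Alternatively, fill all injection links, overflow links, outlets, and exits, with $g$ as the sender on the exits. The block stays balanced, since each carrier is injected with $(m+1)\Lambda$ and $g$ with $m\Lambda^3$. Carry the $M$ units down the ladder by cancelling flow, and then along $(p_1,R)$ or $(p_0,\theta)$. This realizes $-M\chi_v$ for any $v\in R+\theta$. In (a) we therefore have $f(U)=f_0(U)+\eta\ge\eta$.

For (b), it suffices to show that $f(U)>x(U)$ whenever $\emptyset\ne U\subsetneq V-F$. If $U$ does not contain $V-E$, then $f(U)>f_0(U)\ge x(U)$. Otherwise $f(U)=-M+\eta|E-U|>-M+\eta|F|=x(U)$. □

In a regular state, the elements unreachable from the root of $V-F$ form a common initial segment $U$, so $f(U)=x(U)\le0$. Hence *no subdivision occurs while some element of $R\cup R'+\theta$ is reachable*. In particular, a run with root in $R\cup R'$ ends with all the excess of $V-F$ at the root.

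Let $I_k$ and $I_g$ be the flows on the injection links into $y_k$ and $g$. Let $J_k$ be the total flow on the outlets of $y_k$, and $\Phi$ the total flow on the exits. Let $\Delta_k$ be $\omega_k+m\rho_k$ minus the flow on the feed links into $y_k$, so that $0\le\Delta_k=O(\omega_1)$. Up to the errors in (2),
$$x_{y_k}=J_k-I_k+\Delta_k,\qquad x(B)=\Phi-I_g-\sum_k\Delta_k. \tag{4}$$

Call an order *tidy* if all feed links are on, each $q_k$ is the sender on its feed link, and all links inside $B$ are off. In a tidy order the body precedes all carriers.

**Lemma 5** *Assume $x\le0$.*

*(a) Each ladder link has flow between $M-O(\eta)$ and $3M+O(\eta)$.*

*(b) If $\sum_k\Delta_k=O(\eta)$, then $\Pr[\text{tidy}]=1-o(1)$. If $\sum_k\Delta_k=0$ and (2) has no error on $B$, then every order is tidy.*

PROOF. Put $X_1=T$, and $X_i=R\cup T\cup\{p_1,\dots,p_{i-1}\}$ for $i\ge2$. The only link leaving $X_i$ is $(p_{i-1},p_i)$. The links entering $X_i$ come from the holders and the block, which together send out at most $M+O(\eta)$. Since $a(X_i)=2M$ and $-M\le x(X_i)\le0$, part (a) follows from (2).

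In (b), the links $(z,y_k)$ use all but $O(\eta)$ of the supply of each $z$, and $z$ receives nothing. So $z$ sends $O(\eta)$ on its other links. Hence $D$ receives $O(\eta)$, and so it sends $O(\eta)$. All the weights involved are much larger than $\eta$, which proves the first statement. The second follows in the same way, with 0 in place of $O(\eta)$. □

## 5 A Long Run

Throughout this section we consider a run with root in $R$. It starts in a regular state in which all the excess of $V-F$ is at one element of $R'$. Nothing else is assumed about $W$.

### 5.1 Stages

**Lemma 6** *(a) Throughout the run, $d_{p_i}\le i$ for $i\ge1$, and $x_\theta=O(\eta)$. An element of $R\cup T$ in the root's component that has excess has label at most 4.*

*(b) The holders are first selected in the order $h_1,h_2,\dots$. At each first selection, the only elements of $V-F$ that can have excess are the root, $\theta$, and the holders not selected before. From the first selection of $h_1$ onward, a holder not yet selected has label 1 and sends $O(\eta)$.*

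PROOF. The link $(p_1,R)$ has flow at most $M+O(\eta)$, so it is off in some order and $d_{p_1}=1$. By Lemma 5(a), $d_{p_i}\le i$ for $i\ge1$, and $d_{p_0}\le2$.

By (2), a non-root element of $R$ with excess is last in $R$ in some order, so it has label 1. If $\theta$ has excess or sends flow, then it follows $p_0$ in some order, so $d_\theta\le3$. An element of $E-F$ with excess receives flow from $\theta$, so its label is at most 4.

If $s\in T$, then $p_1$ is not in the interval, by Lemma 1(a). A path entering $T$ must then use an end term. Hence $x(T)=O(\eta)$ throughout, and (a) is proved.

Let $X$ consist of $R'$ and the holders. Initially $x(X)=-M+O(\eta)$. Until a holder is selected, $x(X)$ increases only by pushes from $R'$ to the outside of $X$. The main path of such a push starts with an end term, or with a return link that is on. In the latter case $\lambda=O(M^{-3})$, and the path leaves $X$ by a term of weight at most $M$. In both cases the amount is $O(\eta)$.

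No link enters $X$, so the flow leaving $X$ stays $O(\eta)$. Thus every pin is off in some order, and all holders have label 1. By the choice of indices, a holder can then be selected only when no non-holder of $V-F$, other than the root and $\theta$, has excess. At that moment $x(R')=0$, so every holder sends $O(\eta)$ and has excess.

The entry $x_h$ cannot increase before $h$ is selected. So until then $h$ continues to send $O(\eta)$, to have excess, and to have label 1. The rest of (b) follows from the selection rule. □

The *stage* of a holder $h$ lasts from its first selection to that of the next holder. During it, earlier holders are *spent* and later ones are *waiting*. The root and the waiting holders push nothing, so
$$\text{all other elements together have excess at most } a_h+O(\eta). \tag{5}$$

**Lemma 7** *After the first $L$ stages, $d_{p_i}=i$ for $1\le i\le L$. From then on, all spent holders and all elements of $R'$ have label at least $L-2$.*

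PROOF. For $2\le i\le L$, we show that stage $i$ has an iteration with $(s,t)=(p_{i-1},p_i)$. The first claim then follows by induction from Lemmas 1(b) and 6(a).

During stage $i$, the value $x(X_i)$ falls by $1-O(\eta)$. So some iteration pushes $\Omega(1)$ from outside $X_i$ into $X_i$. Its main path uses no pin and no end term. The block has excess $O(\eta)$. Moreover, every link joining the block or a waiting holder to the other elements points toward those elements and has flow $O(\eta)$. So the main path avoids the block and the waiting holders. It must therefore contain the hop $p_i\to p_{i-1}$, on a ladder link that is on.

Suppose the previous or the next hop also uses a ladder link. That link is on as well. The two weights differ by a factor of at least $M\Lambda$, and the heavier link has flow $O(M)$. So the lighter link has $\lambda w=O(1/\Lambda)$, a contradiction. The only other possible neighboring hops use an overflow link, when $i=L$, or $(p_1,R)$, when $i=2$. For these too, Lemma 5(a) gives $\lambda w=o(1)$. Thus the path is a single hop, as required.

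At the end of a stage, a spent holder $h$ has $x_h=0$, and its return link has flow $O(\eta)$. Its injection links and pin cannot carry all of $a_h$. So its overflow link is on in some order, and $d_h\ge d_{p_L}-1$. Its return link is off in some order, so every element of $R'$ has label at least $d_h-1$. □

From now on the labels of $p_1,\dots,p_L$ are fixed. This has three consequences.

First, if an outlet of a carrier is on in some order, then all its lower outlets are on in every order. The same holds for the exits. Second,
$$J_k<(j+1)\Lambda\quad\text{implies}\quad d_{y_k}\le\ell_j+1, \tag{6}$$
since otherwise $y_k$ is ahead of $p_{\ell_0},\dots,p_{\ell_j}$. Third, (2) has no error when $2\le d_v\le L-2$, and no hop uses an end term when $2\le d_s\le L-2$.

**Lemma 8** *At the start of the first firing stage, every carrier has label $\ell_0+1$.*

PROOF. Up to that time, $J_k\le\Lambda-\beta_k+O(\eta)$ by (4), so (6) gives the upper bound. For the lower bound we use induction on $k$. Consider the stage of the holder $h$ whose link to $y_k$ has weight $\beta_k$. By (4) and (5), outlet 0 of $y_k$ is off with probability $O(\beta_k/\Lambda)$ throughout this stage.

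Some iteration of the stage pushes $\Omega(\beta_k)$ from $\{h,y_k\}$ to another element. If $t=h$, then $h$ has excess $\Omega(\beta_k)$, so its injection link is off in some order. In either case, therefore, $d_t\le\ell_0+2$, and the interval contains no spent holder and no element of $R'$.

The main path cannot use a feed link, a pin, an overflow link, or an end term, since these are too light. It cannot enter a waiting holder. So it contains the hop $y_k\to p_{\ell_0}$, and $\lambda=O(\beta_k/\Lambda)$. Now the link $(h,y_k)$ is also too light, and hence $t=y_k$.

Suppose $d_{y_k}\le\ell_0$. Then the path continues from $p_{\ell_0}$ to an element of label at most $\ell_0$. If that element is $p_{\ell_0-1}$, then $\lambda=O(\Lambda^{-2})$, and the outlet has $\lambda\Lambda=o(1)$. Otherwise it is a carrier $y_i$, with $i>k$ by induction, and $J_i=O(\eta)$. Both cases contradict Lemma 2. □

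### 5.2 A firing stage

Consider the stage of the $j$th firing holder $h$, and write $\ell=\ell_j$. In this subsection we assume that
$$\text{at the start of the stage, every carrier has label } \ell_{j-1}+1=\ell-9. \tag{7}$$
The body is *at rest* if $x(B)=0$ and every order is tidy and has exactly the exits $1,\dots,j-1$ on.

**Lemma 9** *At the start of the stage the body is at rest. Throughout the stage:*

1. *carriers have labels at most $\ell+1$, and body elements have labels between $11$ and $\ell$;*
2. *exit $j$ and every outlet $j$ have flow $O(\omega_1)$;*
3. *(2) has no error on the block, waiting holders send nothing to the block, and $I_g=(j-1)\Lambda^3$.*

PROOF. By (4), $J_k\le j\Lambda+O(\omega_1)$ and $\Phi\le(j-1)\Lambda^3+O(\omega_1)$. This gives item 2, and (6) gives the bound for the carriers. Exit $j$ is on with probability $O(\omega_1/\Lambda^3)$. Since $\ell$ is odd, $p_{\ell-1}$ precedes $p_\ell$ with probability $\Omega(\Lambda^{-2})$. So in some order $p_{\ell-1}$ precedes all of $B$, and the body has labels at most $\ell$. In particular, spent holders are ahead of the block, and $I_g=(j-1)\Lambda^3+O(\eta)$.

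We claim that $\Phi\le I_g+O(\eta)$ at the start of the stage, when $x$ vanishes on the block. This is clear if exit $j$ is off in every order. Otherwise some body element has label at least $\ell-1$, so every sender on an exit has label at least $\ell-2$. Let $B^+$ consist of

- the elements of $Z$ with label at least $\ell-5$,
- the elements of $Q\cup D$ with label at least $\ell-4$, and
- the elements of $C+g$ with label at least $\ell-3$.

Then $B^+$ sends all the exit flow. By Lemma 1(a), it receives no flow from $B-B^+$. By (7), it is ahead of the carriers. So each $z\in B^+$ sends $a_z$ on the links $(z,y_k)$. For $q_k\in B^+$, the link $(Z+q_k,y_k)$ is always on, and its sender is always in $B^+$. Thus $B^+$ sends at least $a(B^+)$ on feed links, and summing (2) over $B^+$ proves the claim.

Now (4) gives $\sum_k\Delta_k=O(\eta)$. By Lemma 5(b) some order is tidy, so the body has labels at least $\ell-10\ge11$. This completes item 1, and item 3 follows. Repeating the argument without errors gives $\sum_k\Delta_k=0$ and $\Phi=(j-1)\Lambda^3$. By Lemma 5(b), the body is at rest. □

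**Lemma 10** *Suppose an iteration starts with the body at rest and all carrier labels below $\ell$. Then no hop has an end in $B$, and the body stays at rest. Once some carrier has label at least $\ell$, every body element has label $\ell$ for the remainder of the stage.*

PROOF. At rest, the body is ahead of the carriers. So $d_v\ge d_y\ge\ell-9$ for every $v\in B$ and every carrier $y$.

Suppose a path of hops from $t$ to $s$ meets $B$. Since $t\notin B$, it enters $B$ from a carrier or from a rung $p_{\ell_i}$ with $i<j$. It then either ends in $B$ or leaves $B$ to $p_\ell$. If it enters from such a rung, then $d_s\le\ell-10$, and both endings are impossible.

Suppose it enters from a carrier $y$. The order is tidy, so $s$ is not a carrier. Carriers have the largest indices, so Lemma 1(a) gives $d_y=d_t$. Then $d_s$ is below every body label and $d_t<\ell$, and again both endings are impossible.

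By Lemma 2, no hop has an end in $B$. A link meeting $B$ has at most one element outside $B$. Such links therefore make the same contributions in the new orders as in $\prec$, and the body stays at rest. In particular, it is at rest when a carrier first has label at least $\ell$. The last claim now follows from Lemma 9. □

**Lemma 11** *In this stage, each carrier keeps label $\ell-9$ until it is selected, and the carriers are first selected in the order $y_1,\dots,y_m$. From the first of these selections onward, $d_h\ge L-3$ and $I_k=j\Lambda+\omega_k+\varepsilon_k$ for all $k$.*

PROOF. Let $\iota_k$ be the flow on $(h,y_k)$. By (4),
$$J_k=j\Lambda-\beta_k+\iota_k+x_{y_k}-\Delta_k .$$
By (6), the first claim follows if, until $y_k$ is selected,
$$\iota_k+x_{y_k}\le O(\beta_{k-1}). \tag{8}$$

We first prove this up to the first selection of any carrier, by induction on the iterations. We may thus assume that all carriers have had label $\ell-9$ so far, and hence that the body is at rest. By (5), each outlet $j-1$ is off with probability $O(\beta_m/\Lambda)$.

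Consider a push from $h$ with $d_h\le\ell-9$. Its main path may start with the pin or an end term. Otherwise it goes to a carrier and continues along outlet $j-1$, so that the amount is $O(\beta_m^2/\Lambda)$. In both cases the amount is $O(1)$.

Next consider a push from $h$ with $d_h\ge\ell-8$, made when $h$ is not ahead of $y_k$. Then $d_h=\ell-8$, and $s=y_i$ for some $i\le k$. The only possible hop into $y_i$ comes from $h$, so the amount is $O(\beta_i)$.

Hence, up to the moment when $h$ is first ahead of $y_k$, it has pushed $O(\beta_{k-1})$ to elements other than $y_k$. Since $\iota_k$ is at most $O(\eta)$ plus the total pushed by $h$, this gives (8). At that moment $\iota_k$ has its largest possible value, and $x_{y_k}$ cannot increase before $y_k$ is selected. So (8) persists.

Before any carrier is selected, a path of hops ending at a carrier must be the single hop from $h$. Indeed, within labels $\ell-9$ and $\ell-8$, carriers are entered only from $h$, and $h$ only from carriers. So once a carrier has excess we have $d_h\ge\ell-8$, and no carrier is selected until $x_h=0$.

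At that time $h$ sends flow on its overflow link or its return link, so $d_h\ge L-3$. It is then ahead of every carrier. This gives the value of $I_k$, and shows that (8) holds until $y_k$ itself is selected. By (8), every carrier now has excess, and so they are selected in the order of their indices. □

**Lemma 12** *For each $k$, the stage has at least $m^3/3$ iterations with $t=y_k$ and $s\in C$. Before $y_k$ first runs out of excess, it has label $\ell+1$ and is ahead of $Q\cup C$.*

PROOF. We use induction on $k$, and start at the first selection of $y_k$ in the stage. At this time no element of label above $\ell-9$ has excess. The earlier carriers have label $\ell+1$, and they stay ahead of $Q\cup C$ by Lemma 1(c).

A path of hops from $y_k$ stays among the block and the rungs. By Lemmas 7, 10, and 11, any element receiving a positive amount from $y_k$ has a smaller label that stays fixed. Together with Lemma 6, this shows that $t=y_k$ for as long as $y_k$ has excess.

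*Labels up to $\ell$.* While $d_{y_k}<\ell$, the interval does not contain $p_\ell$, so outlet $j$ of $y_k$ stays off. The feed links into $y_k$ stay on. For $k=1$ this is Lemma 10, and for $k>1$ the interval misses $B$. By (4), $y_k$ therefore reaches label at least $\ell$ with excess exactly $\omega_k+\varepsilon_k$, and with $x(B)=0$. We count pushes from that moment.

At label $\ell$, a positive push ends with the hop $p_\ell\to p_{\ell-1}$, so $\lambda=O(\Lambda^{-2})$. All links at $y_k$ have weight at most $\Lambda$, so the amount is $O(1/\Lambda)$.

*Label $\ell+1$.* Until $y_k$ is ahead of $Q\cup C$, the element $s$ runs through $Q\cup C$ in order of decreasing index. By (2), each such $s$ sends $O(\omega_1)$. If $s$ is the sender on an exit in $\prec$, then $\lambda=O(\omega_1/\Lambda^3)$, and the amount is again $O(1/\Lambda)$. Otherwise, the identity $\delta=\sum_u\mu_u(b_s^\prec-b_s^{s,u})$ gives
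$$\delta\le1\ \text{ for } s\in C,\qquad \delta\le\omega_i\ \text{ for } s=q_i,\qquad \delta=0\ \text{ for } s=q_i \text{ with } i<k. \tag{9}$$
The total pushed to $q_k$ is at most $\omega_k$, because $x_{q_k}\ge-\omega_k$.

Now let $s$ have smaller index than $q_k$, so that $y_k$ is ahead of $q_k$. We claim that $\delta>0$ implies $\lambda\le2\sigma_k$.

Suppose first that the first element $z$ of $Z$ precedes $y_k$ in $\prec$. Then $z$ sends at least $\lambda\omega_k$ on $(Z+q_k,y_k)$. It is also ahead of each $y_i$ with $i>k$, and so sends $\rho_i$ on $(z,y_i)$. By (2), $\lambda\omega_k\le\rho_1+\dots+\rho_k\le2\rho_k$, as claimed.

Otherwise all feed links into $y_k$ are off in $\prec$. A path to $s$ must then start with $y_k\to p_\ell$ and continue along exit $j$ or an outlet $j$ that is on. By Lemma 9, $\lambda=O(\omega_1/\Lambda)\ll\sigma_k$. This proves the claim.

Consequently, *each iteration with $s\in C$ pushes at most $2\sigma_k$*. The total pushed before $y_k$ is ahead of $Q\cup C$ is at most $\omega_k+O(\sigma_k\omega_{k+1})$. By (3), this is less than $\omega_k+\varepsilon_k$. So there is a first moment at which $y_k$ has label $\ell+1$ and is ahead of $Q\cup C$, and it still has excess then. We estimate the excess of $C$ at that moment.

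*Flow received by $C$.* Since $J_k\ge j\Lambda$, equation (4) shows that $\Delta_k$ is at most the total pushed. So the feed links into $y_k$ carry at least $m\rho_k-\varepsilon_k$. They can be on only when an element of $Z$ precedes $y_k$. This event therefore has probability at least
$$\frac{m\rho_k-\varepsilon_k}{\omega_k+m\rho_k}=(1-o(1))\,m\sigma_k .$$
The link $(Z,D)$ is on with probability $O(\Lambda^{-3})$. Hence, with probability at least $(1-o(1))m\sigma_k$, all of $D$ precedes $y_k$, and so precedes all of $C$. There are $m^2$ links from $D$ to $C$, so $C$ receives at least $(1-o(1))m^3\sigma_k$.

*Flow sent by $C$.* All but $O(1/\Lambda)$ of the total pushed is now excess of $B$, so $\Delta_k+x(B)\le O(1/\Lambda)$. Also $\Delta_i\le\omega_i+\varepsilon_i$ for $i<k$, and $\Delta_i=0$ for $i>k$. By (3) and (4),
$$\Phi\le(j-1)\Lambda^3+\sum_{i<k}\omega_i+o(\sigma_k).$$
The element $g$ has no excess, so it sends at least $(j-1)\Lambda^3$ on exits. For $i<k$, the element $q_i$ has excess $O(1/\Lambda)$ and sends nothing on its feed link, so it sends $\omega_i-O(1/\Lambda)$ on exits. Elements of $C$ send only on exits. Hence $C$ sends $o(\sigma_k)$.

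Thus $C$ has excess at least $(1-o(1))m^3\sigma_k$, all of it pushed by $y_k$. For large $K$ this takes at least $m^3/3$ iterations. □

**Theorem 13** *Let $K$ be sufficiently large. Consider a regular state in which all the excess of $V-F$ is at one element of $R'$. A run from this state with root in $R$ has at least $m^5/3$ iterations, for every collection $W$ and all choices in Steps 3–5.*

PROOF. Assumption (7) holds for $j=1$ by Lemma 8. If it holds for some $j<m$, then all carriers reach label $\ell_j+1$ by Lemma 12. At the start of the next firing stage, $J_k\le I_k+O(\eta)<(j+1)\Lambda$. So (6) gives (7) for $j+1$. Now apply Lemma 12 to $m$ stages and $m$ carriers. □

## 6 Many Long Runs

### 6.1 The initial state

Start Schrijver's algorithm from the order
$$R',\ R,\ E,\ \theta,\ p_L,\dots,p_0,\ g,\ C,\ Q,\ D,\ Z,\ \text{carriers},\ \text{holders},$$
with $r_1'$ first and $h_1$ last.

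**Lemma 14** *Step 0 ends with $U^*=V$ and a single component.*

PROOF. Only the feed links are on in the initial order. Its greedy vector is
$$x^*+2M(\chi_{p_L}-\chi_{p_0})+\eta(\chi_{r_1'}-\chi_{h_1}).$$
The first iteration has $(s,t)=(p_L,p_0)$. Moving $p_{i-1}$ to just before $p_L$ turns on the link $(p_{i-1},p_i)$ and changes no other term. So $1/\delta$ is the sum of the reciprocal weights of the ladder links. Hence $\delta>2M$, and exactly $2M$ is pushed.

While $x_{r_1'}>0$, the element $r_1'$ is first in some order. All other labels are then 1, and $(s,t)=(r_1',h_1)$. The algorithm therefore stops with $x=x^*+\gamma(\chi_{h_1}-\chi_{r_1'})$ for some $0\le\gamma\le a_{h_1}$. This vector is realized by the base routing together with $\gamma$ on one return link. By Lemma 4(b), $G$ is strongly connected, and so $U^*=V$. □

### 6.2 Subdivisions

An element of $E$ can absorb only $\eta$, so a run rooted there must cause a subdivision. The danger is that the remaining excess wanders back through the example, which is then cut in some other place. We show that this does not happen.

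**Lemma 15** *Consider a regular state with all the excess of $V-F$ at an element of $R$, and let $e\in E-F$ become the root. For all choices in Steps 3–5, the run ends by subdividing $V-F$ into $V-F-e$ and $\{e\}$, and the new state is regular.*

PROOF. The entry $b_e^\prec$ is $-\eta$ if $\theta\prec e$, and is nonnegative otherwise. Initially $x_e=0$. Suppose some $t\ne\theta$ pushes a positive amount to $e$. Then $e\prec\theta$ in the chosen order, and also in $\prec^{e,t}$, which gets positive weight in Step 4. So $x_e>-\eta$ until $\theta$ is selected.

Until then, $d_\theta=1$, no subdivision occurs, and the run does not end. Since $\theta$ has the least index, it is first selected when no other non-root has excess. We claim that by that time every element of $V-F-e-\theta$ has label at least 2.

Consider a push to $\theta$ from some $t\ne p_0$. Its main path either uses a term of weight $\eta$ or ends with $p_1\to p_0\to\theta$. In the latter case $\lambda=O(M^{-4})$. Either way the amount is $O(\eta)$. So, before $\theta$ is selected, there is a last iteration with $(s,t)=(\theta,p_0)$. Just after it, $x_\theta=-M+O(\eta)$, and every other entry of $x$ is $O(\eta)$.

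In that state $R\cup R'$ receives $O(\eta)$. By (2), all injection links and overflow links are full up to $O(\eta)$. The outlets and exits have the same total weight as the injection links, so they too are full up to $O(\eta)$. By (4), $\sum_k\Delta_k=O(\eta)$. Using Lemma 5, we find that with probability $1-o(1)$ all of the following hold:

- the order is tidy;
- all outlets and overflow links are on;
- the ladder links, the return links, $(p_1,R)$, and $(p_0,\theta)$ are off.

In such an order $p_0$ is last in $V-E$. By Lemma 1(b), every other element of $V-E$ had an arc to $p_0$ at the start of that iteration. Yet Step 3 chose $s=\theta$, which has the least index. So no element of $V-E-\theta$ had label 1.

Suppose some $e'\in E-F-e$ had label 1 at the start of the same iteration. Then $p_0$ was ahead of both $e'$ and $e$. Since $\theta$ precedes $p_0$ with probability $1-o(1)$, both $x_{e'}$ and $x_e$ were $-(1-o(1))\eta$. The root can thereafter absorb only $o(\eta)$, whereas $e'$ must lose all its excess before $\theta$ is selected. So $e'$ pushes to a non-root, and reaches label at least 2. This proves the claim.

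From the first selection of $\theta$, every iteration has $(s,t)=(e,\theta)$, and no subdivision occurs, until $\theta$ is ahead of $e$. By the claim, $e$ is then last in $V-F$ in every order. The vector $x$ is $-\eta$ on $F+e$, and the remaining excess is at $\theta$. It is realized by the routing to $\theta$ from Lemma 4, together with the full links from $\theta$ to $F+e$. By Lemma 4(b), $V-F-e$ is strongly connected. □

### 6.3 Complexity of the Strong Components algorithm

**Theorem 16** *For each $m\ge2$, there are a submodular function on $32m+45$ elements, an initial order, an indexing, and a sequence of roots for which the Strong Components algorithm performs at least $m^7/3$ iterations, whatever choices are made in Steps 3–5. At least $m^6/3$ of these iterations occur before any root is repeated.*

*Consequently, with the roots handled one at a time, the worst-case number of iterations on $n$ elements is $\Theta(n^7)$ over all executions and $\Theta(n^6)$ over thrifty executions.*

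PROOF. Take the function of Section 4 with $K$ large. By Lemma 14, Step 0 ends in a regular state. For $i=1,\dots,m$, use the roots
$$r_1',\ r_1,\ r_2',\ r_2,\ \dots,\ r_m',\ r_m,\ e_i .$$
Runs rooted in $R\cup R'$ cause no subdivision, and each run rooted in $R$ has at least $m^5/3$ iterations by Theorem 13. By Lemma 15, the run rooted at $e_i$ splits off $e_i$ alone. The remainder is a new component, so the roots in $R\cup R'$ may be used again. The algorithm does not stop in the meantime, because $\theta$ has not been a root.

There are $m^2$ long runs, and the first $m$ of them precede any repetition. For other values of $n$, add up to 31 elements to $R'$, which affects none of the proofs. The matching upper bounds are Theorem 3. □

The constants in Sections 4–6 arise from a bounded number of summations over elements, links, and iterations, so they are polynomial in $m$. Thus $K$ may be taken polynomial in $m$. After scaling, $f$ has integer values of $O(n^2\log n)$ bits.

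## 7 Conclusions

Exactly one factor of $n$ can be removed from Coullard's bound by analysis alone, and exactly one more by avoiding repeated roots. No implementation of Steps 4 and 5 removes another. We end with three questions.

Our example prescribes the initial order, the indices, and the roots. Can a rule that chooses these at random, or by inspecting $f$, finish in $o(n^6)$ iterations?

Our ground set is not itself pseudoprime. Are $\Omega(n^6)$ iterations also needed when it is, so that the algorithm only has to build the $n$ convex combinations that certify it?

The values of our function have polynomial length but exponential size. How many iterations are needed when the values are integers bounded by a polynomial in $n$?
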